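# Realisability for All Monitors: The Price of Not Looking at the Triggers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monitor-triggered temporal logic lets an automaton with memory decide when an LTL obligation starts, either once or repeatedly. Its appeal for synthesis is that realisability can be established without analysing the automaton. This is known for one trigger under restricted assumptions, while general assumptions and conjunctions of triggers were left open. We ask how far the idea extends: given only the temporal part of a specification, is it realisable for every choice of monitors? We classify this problem, under arbitrary LTL assumptions, by the number of triggers of each kind. It is 3EXPTIME-complete if there is only one trigger or if all triggers are non-repeating. It is undecidable once a repeating trigger is conjoined with any other trigger, although all monitors read the same inputs. If repeated obligations have a fixed length, then one repeating trigger together with non-repeating ones is 4EXPTIME-complete, and two repeating triggers remain undecidable. With one more non-repeating trigger, all lower bounds hold without assumptions.

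**Keywords:** synthesis · temporal logic · monitoring · tree automata · complexity

## 1 Introduction

Counting events and recognising long sequences of events are easy to program and expensive to synthesise. Azzopardi, Piterman and Schneider [1] therefore leave such tasks to a hand-written monitor, whose flag starts an LTL obligation. A *simple* trigger does this once. A *repeating* trigger restarts the monitor each time the obligation has been met. Their procedure solves one LTL synthesis problem in which the monitor does not appear, so the monitor may be parametrised, infinite-state, or replaced later.

The procedure handles one trigger, under assumptions built from invariants and recurrence properties. Arbitrary assumptions and conjunctions of triggers are left as future work in [1]. It is natural to ask what any extension that ignores the monitors could achieve.

A sound procedure that never sees the monitors can answer "realisable" only if the specification is realisable whichever monitors are plugged in. We call this *universal realisability*. It marks the limit of the approach, and on the language of [1] the existing procedure reaches that limit in doubly exponential time.

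We determine the cost of reaching it when arbitrary LTL assumptions are allowed, for every number of simple and repeating triggers (Theorem 1). One trigger, or any number of simple triggers, costs exactly one exponential more than LTL synthesis. A repeating trigger next to any other trigger makes the problem undecidable. Between these lies a case that depends on who controls the restart. If the repeated obligation has a fixed length, as in "open, greet, close", then one repeating trigger can be combined with simple ones, and the problem is 4EXPTIME-complete. Two repeating triggers are undecidable even with fixed lengths. Conjunction alone has the same effects: one extra simple trigger can replace the assumption in every lower bound. The longer proofs are sketched in the text and given in full in the appendix.

**Related Work** For given regular-expression triggers, synthesis is 2EXPTIME-complete [10], as it is for LTL [14]. We are not aware of earlier work that quantifies over the triggers.

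Finkbeiner et al. [8] synthesise controllers for safety LTL independently of a plant, using tree automata to describe the plants for which a move is correct. Our upper bound for simple triggers uses the same view of a component as a tree. The quantifier pattern "for every component there is a strategy" also occurs in ATL\* module checking. That problem is 3EXPTIME-complete for finite systems [3] and 4EXPTIME-complete for pushdown systems [4]. Our bound for simple triggers is in line with the former. In these works the quantified component is never restarted, and restarts are the source of both our fourth exponential and our undecidability results.

Distributed synthesis with perfect recall is decidable under hierarchical information and undecidable in the presence of an information fork [2, 9, 12, 15]. We borrow from [12, 15] the idea of two agents that cannot tell whether they are in step or one row apart. Our monitors all read the same inputs, so this uncertainty has to be created by what they forget at a restart. We also use nested counters in the manner of Stockmeyer [17], and comparison with the last position of a trace as in [19].

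## 2 Preliminaries

Positions of a trace $\sigma$ are numbered from $0$, and $\sigma_{i,j}$ is the segment from $i$ to $j$ inclusive. Propositions are partitioned into inputs $\mathcal P_{in}$ and outputs $\mathcal P_{out}$. We put $\Sigma=2^{\mathcal P_{in}}$.

**Linear Temporal Logic (LTL)** We interpret LTL over infinite traces and over non-empty finite traces [6]. On finite traces, $X$ and $U$ need their witnesses inside the trace. The size of a formula is its number of distinct subformulas.

*Co-safety* formulas are built from literals, $\mathbf{tt}$ and $\mathbf{ff}$ with $\wedge,\vee,X,U$. A *tight witness* of such a formula is a finite trace that satisfies it and has no proper prefix that does. An infinite trace satisfies a co-safety formula iff it begins with a tight witness. The formula has *fixed length* if all its tight witnesses are equally long. For example, $open\wedge X(greet\wedge X\,close)$ has fixed length and $F\,clean$ does not.

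**Realisability** A *controller* is a function $\Sigma^+\to2^{\mathcal P_{out}}$, that is, a Mealy machine with possibly infinitely many states. A specification is *realisable* if some controller produces only traces that satisfy it.

**Automata** We use the following facts, together with the determinacy of parity games. The size of a tree automaton includes its alphabet and its set of directions.

- **(A1)** An LTL formula translates to a deterministic parity automaton with doubly exponentially many states and exponentially many priorities [13, 20]. Over finite traces it translates to a doubly exponential deterministic finite automaton [6].
- **(A2)** A one-way alternating parity tree automaton translates to an equivalent nondeterministic one in exponential time [11].
- **(A3)** Emptiness of two-way alternating parity tree automata, which may move down, move up or stay, is decidable in exponential time [18]. If such an automaton accepts a tree, it accepts a regular tree [16, 18].

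### 2.1 Flagging Monitors and Triggers

A monitor $D$ is a deterministic automaton with variables that reads letters of $\Sigma$ and flags at most once [1]. Only the set of words on which it flags matters here. This is a prefix-free subset of $\Sigma^+$. Since variables and guards are unrestricted, every such set arises. The regular ones are those of *finite-state* monitors.

**Trigger Semantics** A trace $\sigma$ satisfies the simple trigger $D{:}\phi$ if, whenever $D$ flags at a position $j$, the suffix from $j$ satisfies $\phi$. (The displayed definition in [1] quantifies $j$ existentially. We follow the accompanying text.)

In a repeating trigger $(D;\varphi)^*$ the formula $\varphi$ is co-safety, and $D$ starts at position $0$. Whenever $D$ flags at a position $j$, some $\sigma_{j,k}$ must be a tight witness of $\varphi$, and $D$ starts afresh at $k+1$. We call $\phi$ and $\varphi$ *obligations*.

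## 3 Specifications with Unknown Monitors

We separate the temporal part of a specification from its monitors by using placeholders.

**Definition 1 (Templates and Universal Realisability).** A *template of type* $(s,r)$ over $\mathcal P_{in}$ and $\mathcal P_{out}$ is an expression

$$\gamma\to\Big(\psi\wedge\bigwedge_{i=1}^{s}x_i{:}\phi_i\wedge\bigwedge_{i=1}^{r}(y_i;\varphi_i)^*\Big),$$

where $\gamma,\psi,\phi_i$ are LTL formulas, the $\varphi_i$ are co-safety formulas, and the placeholders $x_i,y_i$ are distinct. It is a *fixed-length* template if every $\varphi_i$ has fixed length. An *instance* replaces each placeholder by a monitor over $\Sigma$. The template is *universally realisable* if every instance is realisable.

The controller may depend on the instance. The plain guarantee $\psi$ is a convenience, and none of our lower bounds uses it.

In [1], an assumption is a conjunction of formulas $G\beta$ and $GF\alpha$, where $\alpha$ is propositional and $\beta$ may also use unnested $X$. In that setting the test of [1] decides precisely universal realisability.

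**Proposition 1.** *Let a template have one trigger, with obligation $\chi$, an assumption $\gamma$ of this form, and $\psi=\mathbf{tt}$. It is universally realisable iff $\gamma\to\chi$ is realisable.*

*Proof.* Sufficiency is the soundness result of [1]. For necessity, take the monitor that flags on its first letter. That instance implies $\gamma\to\chi$. ∎

For general templates we annotate traces with one *flag bit* per trigger. Every trigger is initially *running*, and a running trigger *fires* when its bit is set. After firing, a simple trigger never runs again. A repeating trigger that fires at $j$ runs again from $k+1$ if $\sigma_{j,k}$ is a tight witness of its obligation. Bits of triggers that are not running are ignored.

Suppose the bits of running triggers are the flags of given monitors. Then a trace satisfies that instance iff it satisfies

$$\gamma\to\Big(\psi\wedge\bigwedge_i G(\mathit{fire}_i\to\chi_i)\Big),\tag{1}$$

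where $\chi_i$ is the obligation of trigger $i$.

**Lemma 1.** *The annotated traces satisfying (1) are recognised by a deterministic parity automaton $\mathcal D$ with doubly exponentially many states and exponentially many priorities. Its state determines which triggers are running.*

*Proof.* A deterministic transducer computes the propositions $\mathit{fire}_i$. It keeps one bit per trigger and, for each pending repeated obligation, a state of its finite automaton from (A1). The obligation ends when that automaton first accepts. Compose this transducer with the parity automaton for (1). ∎

This suggests a simple test. In the *flag game*, the environment chooses inputs and flag bits, and the controller answers with outputs. The controller wins if $\mathcal D$ accepts. By Lemma 1 the game is solvable in 2EXPTIME.

**Proposition 2.** *If the controller wins the flag game, the template is universally realisable. The converse holds if at least $s+r$ input propositions do not occur in the template.*

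*Proof.* Given monitors, run them and feed their flags to the winning strategy. For the converse, let monitor $i$ flag when it first sees the $i$th unused proposition. A controller for this instance wins the flag game when those propositions are overwritten by the flag bits. ∎

In general the converse fails. Take the single input $knock$ and the template

$$G\big(X\,open\leftrightarrow(ready\wedge X\,knock)\big)\ \wedge\ G(open\to XG\neg open)\ \wedge\ x{:}(knock\to open).$$

A door that is ready opens at the next step if someone knocks, and it may open only once. For any given monitor, the controller sets $ready$ exactly when a knock at the next step would raise the flag. At position $0$ it opens iff there is a flagged knock. So the template is universally realisable.

In the flag game, however, the environment wins by always knocking. If the door is not ready at position $0$, it flags at position $1$. Otherwise the door opens at position $1$, and it flags at position $2$.

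The exact problem turns out to be much harder than the flag game.

**Theorem 1.** *Universal realisability, with arbitrary LTL assumptions, has the following complexity.*

| Type $(s,r)$ | All templates | Fixed-length templates |
|---|---|---|
| $s\ge1,\ r=0$ | 3EXPTIME-complete | 3EXPTIME-complete |
| $s=0,\ r=1$ | 3EXPTIME-complete | 3EXPTIME-complete |
| $s\ge1,\ r=1$ | undecidable | 4EXPTIME-complete |
| $s\ge0,\ r\ge2$ | undecidable | undecidable |

*The lower bounds hold for each fixed type, and the upper bounds allow $s$ to be part of the input. The table is unchanged if the placeholders range over any class of monitors that contains the finite-state ones.*

*Proof.* Combine Theorems 2–6 below. The lower bounds pass to larger types by adding triggers with obligation $\mathbf{tt}$. ∎

## 4 Deciding Universal Realisability

We search for monitors that make the template unrealisable. A tree $\lambda:\Sigma^*\to\{0,1\}$ *represents* the monitor that flags on the prefix-minimal non-empty words labelled $1$. Every monitor is represented by some tree, and regular trees represent finite-state monitors.

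### 4.1 Simple Triggers, or One Repeating Trigger

**Theorem 2.** *For types $(s,0)$ and $(0,1)$, universal realisability is in 3EXPTIME. If some instance is unrealisable, then so is one with finite-state monitors.*

*Proof (sketch).* An alternating automaton plays the synthesis game on the trees of the monitors, taking the side of the environment. A restart sends it back to the root. The automaton has doubly exponential size, and we test it for emptiness. See Appendix A.

### 4.2 Combining Both Kinds of Trigger

With triggers of both kinds, the automaton would have to return to the root of one tree while keeping its place in the others. If the obligation has fixed length, the restart times depend only on the inputs. The simple triggers can then be eliminated first.

**Theorem 3.** *For fixed-length templates of type $(s,1)$, universal realisability is in 4EXPTIME. If some instance is unrealisable, then so is one with finite-state monitors.*

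*Proof (sketch).* Unfold all restarts of the repeating monitor into a single tree. Make the automaton nondeterministic and project away the other monitors, at the cost of one exponential. A two-way automaton then simulates the result on the original tree of the repeating monitor. See Appendix A.

## 5 Lower Bounds

A monitor emits a single flag per run and need not flag at all. We first show how a template can nevertheless extract an infinite sequence of labels from it.

### 5.1 Reading Labels off Monitors

Fix $k\le2$ triggers, a number $d\ge1$, a finite set $A$ of *directions* containing $\triangleright$, and a finite set of Boolean *marks* containing $\mathit{skip}$. A *transcript* is an infinite sequence of entries

$$e_t=(\delta_t,\beta_t,\ell^1_t,\dots,\ell^k_t).$$

Here $\delta_t\in A$, with $\delta_t=\triangleright$ iff $t=0$. The component $\beta_t$ is a set of marks, and $\ell^j_t\in\{0,\dots,d\}$ is the *label* of trigger $j$. A *goal* $\theta$ is an LTL formula over finite prefixes of transcripts.

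From $\theta$ we build a template $\pi_\theta$. It has one input proposition for each letter of $A\cup\{\square,\#,\bot_1,\dots,\bot_k\}$. Each mark is an output proposition. Further outputs encode $k$ labels and a requested direction other than $\triangleright$, in such a way that every valuation has a meaning.

**The Assumption** The formula $\gamma$ says that exactly one input holds at each position and that the input sequence has one of the forms

$$\delta_0\square^d\,\delta_1\square^d\cdots\qquad\text{or}\qquad\delta_0\square^d\cdots\delta_{t-1}\square^d\,\delta_t\,\#^m\bot_j\,\square^\omega\quad(0\le m\le d).$$

It requires $\delta_0=\triangleright$, and that $\delta_{i+1}$ is the direction requested at the position of $\delta_i$. The outputs at the position of $\delta_i$ supply the rest of the entry $e_i$. Finally, $\gamma$ permits the second form only if $m\ne\ell^j_t$ or $e_0\cdots e_t$ satisfies $\theta$.

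This formula has size polynomial in $\theta$, $d$ and $|A|$. Apart from "only $\square$ follows $\bot_j$", the conditions on shape and requests concern windows of $d+2$ positions. For the last condition, let $\mathit{dir}$ be the disjunction of the directions. Define $\theta^\dagger$ by keeping atoms and Boolean connectives and putting

$$(X\alpha)^\dagger=X^{d+1}(\mathit{dir}\wedge\alpha^\dagger),\qquad(\alpha\,U\alpha')^\dagger=(\mathit{dir}\to\alpha^\dagger)\,U(\mathit{dir}\wedge\alpha'^\dagger).$$

The last condition is then $\theta^\dagger\vee G\bigwedge_{j,m}\neg(\mathit{dir}\wedge\ell^j{=}m\wedge X^{m+1}\bot_j)$.

**The Triggers** We take $\psi=\mathbf{tt}$. Trigger $j$ is of one of three kinds:

- *simple:* $x_j{:}X\neg\bot_j$;
- *fixed:* $(x_j;\ X\neg\bot_j\wedge X^d\mathbf{tt})^*$;
- *elastic:* $(x_j;\ X\neg\bot_j\wedge X^d\mathbf{tt}\wedge(\neg\triangleright\vee\neg\mathit{skip}\vee X^{2d+1}\mathbf{tt}))^*$.

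A fixed obligation lasts $d+1$ positions. So does an elastic one, unless it starts at $\triangleright$ with $\mathit{skip}$ set, in which case it lasts $2d+2$.

Fix monitors and a transcript. Trigger $j$ has *offset* $m\le d$ at step $t$ if it fires at the last position of $\delta_0\square^d\cdots\delta_t\#^m$. There is at most one such $m$, since a simple trigger fires at most once and firings of a repeating trigger are more than $d$ positions apart. If there is none, the offset is undefined.

The transcript is *safe* if, whenever the offset of a trigger $j$ at a step $t$ is defined, it equals $\ell^j_t$ and $e_0\cdots e_t$ does not satisfy $\theta$.

**Lemma 2.** *An instance of $\pi_\theta$ is realisable iff it has a safe transcript. If some instance is unrealisable, then so is one with finite-state monitors.*

*Proof.* Given a safe transcript, let the controller output the marks and labels of $e_t$ and request $\delta_{t+1}$ at position $t(d+1)$. On a trace satisfying $\gamma$, an obligation of trigger $j$ can fail only if the trigger fires just before $\bot_j$. The input then has the second form, and $m$ is the offset at step $t$. By safety, $m=\ell^j_t$ and $\theta$ fails, contradicting $\gamma$.

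Conversely, run a realising controller on the input of the first form that follows its requests. This gives a transcript. Suppose safety fails for trigger $j$ at step $t$, with offset $m$. Continuing the input after $\delta_t$ with $\#^m\bot_j\square^\omega$ satisfies $\gamma$ and violates an obligation, a contradiction.

If no transcript is safe, König's lemma gives a $t$ such that every transcript violates safety by step $t$. Discarding all flagging words longer than $(t+1)(d+1)$ preserves the offsets up to step $t$, and leaves finite languages. ∎

Thus the controller must report offsets truthfully, and the monitors try to lead it to $\theta$.

The *canonical label* of a trigger is its offset if that is defined, and $1$ otherwise. A transcript with canonical labels is safe if none of its prefixes satisfies $\theta$. For arbitrary monitors, canonical labels have two properties.

- **(L1)** For a simple or fixed trigger, the label at step $t$ depends only on $\delta_0\cdots\delta_t$.
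- **(L2)** For a repeating trigger there is a function $\mu$, determined by its monitor, such that after a label $0$ at step $t$ the label at each step $t'>t$ is $\mu(\delta_{t+1}\cdots\delta_{t'})$. The one exception is an elastic trigger with label $0$ at step $0$ and $\mathit{skip}\in\beta_0$. Its offset at step $1$ is undefined, and its label at each $t'\ge2$ is $\mu(\delta_2\cdots\delta_{t'})$.

Both hold because monitors read only inputs and the durations are as stated above. In particular, label $0$ means that the trigger fires at $\delta_t$ itself. The monitor then restarts exactly at $\delta_{t+1}$, or at $\delta_2$ in the exceptional case.

We can also prescribe the offsets.

- **(L3)** For $\lambda:A^+\to\{0,\dots,d\}$, let $D_\lambda$ flag on the words $\delta_0\square^d\cdots\delta_t\#^{\lambda(\delta_0\cdots\delta_t)}$, where $\delta_0\cdots\delta_t\in A^+$ has no proper prefix of value $0$. This set is prefix-free. When $D_\lambda$ starts at a direction, its offsets are the values of $\lambda$ on the directions read since then, up to and including the first $0$.

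### 5.2 Three and Four Exponentials

**Theorem 4.** *Universal realisability is 3EXPTIME-hard for type $(1,0)$ and for fixed-length templates of type $(0,1)$.*

*Proof (sketch).* The labels spell a computation of an alternating machine with doubly exponential space. In its marks the controller runs a clock of doubly exponential period, and labels at successive ticks are checked against each other. The monitor cannot see the phase of the clock, so it must be correct everywhere. See Appendix B.

**Theorem 5.** *Universal realisability is 4EXPTIME-hard for fixed-length templates of type $(1,1)$.*

*Proof (sketch).* The controller's clock now forces the simple monitor to be a clock of triply exponential period. The repeating monitor spells the computation. It reads the same inputs as the simple monitor, but it is restarted at a moment of the controller's choosing and so forgets the phase. See Appendix B.

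### 5.3 Undecidability

**Theorem 6.** *Universal realisability is undecidable for type $(1,1)$ and for fixed-length templates of type $(0,2)$. Over finite-state monitors, both problems are $\Pi^0_1$-complete.*

*Proof (sketch).* Each monitor is asked for a row of a tiling, with the row number given in unary. Restarts erase the beginning of the question, so neither monitor knows whether the two rows will be tested for equality or for adjacency. See Appendix C.

By Lemma 2, the lower bounds of Theorems 4–6 hold over every class of monitors that contains the finite-state ones.

### 5.4 Removing the Assumption

**Theorem 7.** *For templates with $\gamma=\psi=\mathbf{tt}$, the lower bounds of Theorems 4–6 hold with one more simple trigger. In particular, for such templates universal realisability is:*

- *3EXPTIME-complete for type $(2,0)$;*
- *4EXPTIME-complete for fixed-length type $(2,1)$;*
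- *undecidable for type $(2,1)$ and for fixed-length type $(1,2)$.*

*Proof (sketch).* The obligation of the extra trigger takes over the role of $\gamma$. It may start late, but the reductions do not depend on the state of the other monitors at that time. See Appendix D.

## 6 Discussion

Proposition 1 and Theorem 4 explain the restriction on assumptions in [1]. Under that restriction, one LTL realisability query extracts all that can be guaranteed without the monitor. For arbitrary assumptions no polynomial-time reduction to LTL realisability can do so, since 2EXPTIME is strictly contained in 3EXPTIME. For general conjunctions of triggers no algorithm can do so, even without assumptions.

Universal realisability guarantees a controller for each instance. It does not give one controller that works from the flags alone, as the door example shows. The flag game decides that stronger requirement. Our lower bounds measure the gap between the two notions, which arises because a monitor is a known deterministic program whose flags can be anticipated. By Proposition 2, the gap closes when each monitor has an input that the temporal part does not mention.

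## 7 Conclusions

We have classified the problem of deciding whether a monitor-triggered specification with an arbitrary LTL assumption is realisable for all monitors. It is decidable exactly for the types in which no repeating trigger is accompanied by another trigger. For fixed-length obligations, it is decidable exactly for the types with at most one repeating trigger. In the decidable cases the bounds are tight, and finite-state monitors suffice as counterexamples.

**Future Work** Without assumptions or plain guarantees, our results do not settle the types $(1,1)$ and $(0,r)$ for $r\ge2$. It would also be useful to decide when a single controller serves all instances by simulating the monitors a bounded number of steps ahead, as the door controller does.

## References

1. Azzopardi, S., Piterman, N., Schneider, G.: Incorporating monitors in reactive synthesis without paying the price. ATVA (2021). arXiv:2107.00929
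2. Berwanger, D., Mathew, A.B., van den Bogaard, M.: Hierarchical information and the synthesis of distributed strategies. Acta Informatica 55 (2018). arXiv:1506.03883
3. Bozzelli, L., Murano, A.: On the complexity of ATL and ATL\* module checking. GandALF (2017). arXiv:1709.02107
4. Bozzelli, L., Murano, A., Peron, A.: Module checking of pushdown multi-agent systems. KR (2020). arXiv:2003.04728
5. Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. J. ACM 28 (1981)
6. De Giacomo, G., Vardi, M.Y.: Linear temporal logic and linear dynamic logic on finite traces. IJCAI (2013)
7. van Emde Boas, P.: The convenience of tilings. In: Complexity, Logic, and Recursion Theory (1997)
8. Finkbeiner, B., Metzger, N., Nayak, S.P., Schmuck, A.-K.: Synthesis of universal safety controllers. TACAS (2025). arXiv:2501.18445
9. Finkbeiner, B., Schewe, S.: Uniform distributed synthesis. LICS (2005)
10. Kupferman, O., Vardi, M.Y.: Synthesis of trigger properties. LPAR-16 (2010)
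11. Muller, D.E., Schupp, P.E.: Simulating alternating tree automata by nondeterministic automata. Theor. Comput. Sci. 141 (1995)
12. Peterson, G.L., Reif, J.H.: Multiple-person alternation. FOCS (1979)
13. Piterman, N.: From nondeterministic Büchi and Streett automata to deterministic parity automata. Log. Methods Comput. Sci. 3 (2007)
14. Pnueli, A., Rosner, R.: On the synthesis of a reactive module. POPL (1989)
15. Pnueli, A., Rosner, R.: Distributed reactive systems are hard to synthesize. FOCS (1990)
16. Rabin, M.O.: Automata on Infinite Objects and Church's Problem. AMS (1972)
17. Stockmeyer, L.J.: The Complexity of Decision Problems in Automata Theory and Logic. PhD thesis, MIT (1974)
18. Vardi, M.Y.: Reasoning about the past with two-way automata. ICALP (1998)
19. Vardi, M.Y., Stockmeyer, L.J.: Improved upper and lower bounds for modal logics of programs. STOC (1985)
20. Vardi, M.Y., Wolper, P.: Reasoning about infinite computations. Inf. Comput. 115 (1994)

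## A Full Proofs for Section 4 (Upper Bounds)

**Proof of Theorem 2.** For type $(s,0)$, define an alternating automaton $\mathcal A$ on trees $\Sigma^*\to\{0,1\}^s$. It stores a state of $\mathcal D$ and repeats the following round.

1. Choose $a\in\Sigma$ existentially and move to the $a$-child.
2. Read its label as the vector of flag bits.
3. Choose an output universally and update the state of $\mathcal D$.

The acceptance condition is the complement of that of $\mathcal D$, and intermediate states receive the least significant priority.

The acceptance game on a tree is the synthesis game of the represented instance, with the existential player as the environment. By determinacy, $\mathcal A$ accepts exactly the trees that represent unrealisable instances. Its size is doubly exponential, so (A3) gives both claims.

For type $(0,1)$, change $\mathcal A$ in two ways. After a round in which the trigger fires, it climbs to the root. In a round in which the trigger is not running, it stays at the root and uses flag bit $0$. The root carries an extra label bit, whose correct placement is checked by a separate copy of the automaton.

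Before every round in which the trigger is running, the current node is the input read since the latest start of the monitor. So the flag bits are again the true flags, and the same argument applies to this two-way automaton. ∎

**Proof of Theorem 3.** Let the tight witnesses of the repeated obligation have length $d+1$, taking $d=0$ if there are none. We can compute $d$ from the finite automaton of (A1), and it is at most doubly exponential.

Let $\mu$ represent the repeating monitor. Run this monitor on an input word $w$, restarting it at $j+d+1$ after each flag at $j$. Put $\hat\mu(w)=1$ iff it flags at the last position of $w$, and put $\hat\mu(\varepsilon)=0$.

Let $\mathcal A$ be the one-way automaton above, now with $s+1$ flag bits. As long as the repeated obligations are met, the restarts used in $\hat\mu$ are the true ones. Once an obligation is not met, the trigger never runs again and $\mathcal D$ ignores its bit. Hence $\mathcal A$ accepts $(\lambda,\hat\mu)$ iff $(\lambda,\mu)$ represents an unrealisable instance.

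Apply (A2) and project away $\lambda$. The resulting automaton $\mathcal N$ has triply exponential size. It accepts $\hat\mu$ iff $(\lambda,\mu)$ represents an unrealisable instance for some $\lambda$.

A two-way automaton on $\mu$ simulates the acceptance game of $\mathcal N$ on $\hat\mu$. It stores a state of $\mathcal N$, the current value $f$ of $\hat\mu$, and a counter $c\le d$. Initially $f=c=0$. A move of $\mathcal N$ in direction $a$ is simulated as follows.

- If $c>0$, stay at the root, decrement $c$ and set $f=0$.
- If $c=0$, move to the $a$-child and set $f$ to its label. If $f=1$, climb to the root and set $c=d$.

This automaton has triply exponential size, and it is empty iff the template is universally realisable. By (A3) the problem is in 4EXPTIME.

If the automaton is non-empty, it accepts a regular $\mu$, and then $\hat\mu$ is regular too. The trees $\lambda$ for which $\mathcal A$ accepts $(\lambda,\hat\mu)$ form the non-empty language of a product automaton. One of them is therefore regular. ∎

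## B Full Proofs for Section 5.2 (Hardness)

Labels will stand for values from fixed finite sets. We choose $d$ and a decoding of $\{0,\dots,d\}$ so that every value has a non-zero code.

### B.1 Recurrences and Rulers

A *recurrence* $R$ consists of finite sets $W$ and $K$, a word $I\in W^+$, letters $\sqcup,J\in W$, and a function $g:(W\times K)^4\to W$. Fix a *period* $P>|I|$ and a sequence of pairs $\sigma_t=(w_t,c_t)\in W\times K$.

The *expected letters* at positions $0,\dots,P$ spell $I\sqcup^{P-|I|}J$. At a position $t>P$ the expected letter is

$$g(\sigma_{t-P-1},\sigma_{t-P},\sigma_{t-P+1},\sigma_{t-1}).$$

Position $t$ is a *fault* if $w_t$ is not the expected letter.

A *$P$-ruler* is either the empty set or a set $\{p,p+P,p+2P,\dots\}$, where $p\ge0$ is its *phase*. For a formula $\tau$, write $\mathsf N\alpha$ for $X(\neg\tau\,U(\tau\wedge\alpha))$. Let $\mathit{Fault}_R(\tau)$ be the disjunction of the following formulas, where the $\alpha_i$ range over $W\times K$:

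$$\begin{aligned}
&\textstyle\bigvee_{i<|I|}X^i(w\ne I_i),\\
&\tau\wedge X^{|I|}\big(\neg\tau\,U(\neg\tau\wedge w\ne\sqcup)\big),\\
&\tau\wedge\mathsf N(w\ne J),\\
&\textstyle F\bigvee_{\alpha_1,\dots,\alpha_4}\Big(\tau\wedge\alpha_1\wedge X\alpha_2\wedge XX\alpha_3\wedge\mathsf N\big(\alpha_4\wedge X(w\ne g(\alpha_1,\dots,\alpha_4))\big)\Big).
\end{aligned}$$

This formula does not depend on $P$. Put $p(t)=0$ for $t\le P$, and $p(t)=(t-1)\bmod P$ for $t>P$.

**Lemma 3.** *Suppose that, on a finite trace, $\tau$ holds exactly at the positions of a $P$-ruler. If the trace has no fault, then $\mathit{Fault}_R(\tau)$ is false. If it has a fault at $t$ and the phase is $p(t)$, then the formula is true.*

*Proof.* Successive $\tau$-positions are $P$ apart. Each of the four disjuncts therefore implies a fault, at a position $t$ with $t<|I|$, $|I|\le t<P$, $t=P$ and $t>P$ respectively. With phase $0$, the first three detect every fault at $t\le P$. For $t>P$, phase $p(t)$ makes $t-P-1$ and $t-1$ successive $\tau$-positions, so the fourth detects the fault. ∎

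**The Counter** The recurrence $C$ has a trivial set $K$ and letters $(\mathit{row},\mathit{bit},\mathit{car},\mathit{tick})\in\{0,1\}^4$. The word $I$ is the single letter $(1,0,1,1)$, and $\sqcup=(0,0,0,0)$, $J=(1,1,1,0)$. For $t>P$ it prescribes

$$\begin{aligned}
\mathit{row}_t&=\mathit{row}_{t-P},&\mathit{car}_t&=\mathit{row}_{t-P}\vee(\mathit{car}_{t-1}\wedge\mathit{bit}_{t-1}),\\
\mathit{bit}_t&=\mathit{bit}_{t-P}\oplus\mathit{car}_{t-P},\quad&\mathit{tick}_t&=\mathit{row}_{t-P}\wedge\mathit{car}_{t-1}\wedge\mathit{bit}_{t-1}.
\end{aligned}$$

Cut the unique fault-free sequence into rows of length $P$. By induction, row $q$ holds $q\bmod2^P$, least significant bit first, and $\mathit{car}$ holds the carries for adding one. Hence $\mathit{tick}$ holds exactly at the multiples of $P2^P$.

### B.2 The Controller's Clock

Let $n\ge1$, $N=2^n$ and $M=N2^N$. The marks encode an $n$-bit number $\kappa$, a bit $\mathit{on}$ and a letter of $C$. They are *honest* if:

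- $\kappa_t=t\bmod N$ for all $t$;
- $\mathit{on}$ holds either nowhere or exactly from some step $p$ onwards; and
- in the latter case, the letters of $C$ from step $p$ onwards are fault-free for period $N$.

For honest marks, $\tau_1=\mathit{on}\wedge\mathit{tick}$ defines an $M$-ruler, and every phase can be obtained.

**Lemma 4.** *There is a formula $\mathit{Cheat}$ of size polynomial in $n$ that holds on some prefix of a transcript iff its marks are not honest.*

*Proof.* Let $\mathit{Miscount}$ say that $\kappa$ is initially non-zero or is at some step not incremented modulo $N$. Writing $\kappa^i$ for the bits of $\kappa$, put

$$\begin{aligned}
\mathit{same}&=\textstyle\bigwedge_{i<n}\big(\kappa^i\leftrightarrow F(\kappa^i\wedge\neg X\mathbf{tt})\big),\\
\mathit{Cheat}&=\mathit{Miscount}\ \vee\ F(\mathit{on}\wedge X\neg\mathit{on})\ \vee\ \big(\neg\mathit{on}\,U(\mathit{on}\wedge\mathit{Fault}_C(\mathit{same}))\big).
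\end{aligned}$$

The first two disjuncts detect exactly the violations of the first two conditions. Suppose those conditions hold, with $\mathit{on}$ starting at $p$. On a prefix ending at $t\ge p$, the formula $\mathit{same}$ holds at the positions congruent to $t$ modulo $N$. Counted from $p$, these form an $N$-ruler. Every phase below $N$ occurs for arbitrarily large $t$, so Lemma 3 gives the claim. ∎

### B.3 Checking a Computation

Fix a one-tape alternating Turing machine with two transitions from every configuration, and fix a non-empty input. The machine accepts if the existential player can force an accepting state. Suppose that the input and all computations fit within the first $P-1$ tape cells.

A computation is written as a sequence of rows, each consisting of a separator and $P-1$ cells. This is described by a recurrence $R$. The word $I$ is the separator followed by the input with the initial head, $\sqcup$ is the blank, and $J$ is the separator.

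We take $K=\{0,1\}^2$. The pair at the cell carrying the head selects the transition, by its first bit in a universal state and by its second bit in an existential state. The function $g$ computes the next content of a cell from that cell and its two neighbours, and leaves separators unchanged.

In a transcript, the first bit says whether the direction is $\mathtt 1$. The label supplies the letter of $W$ and the second bit. Let $\mathit{acc}$ say that the letter carries an accepting state, and put

$$\mathit{Win}(\tau)=F\,\mathit{acc}\wedge\neg\mathit{Fault}_R(\tau).$$

A function $\mu$ on non-empty direction words labels a direction sequence by its values on the prefixes.

**Lemma 5.**

1. *If the machine accepts, there is a $\mu$ with non-zero values such that, for every direction sequence and every $P$-ruler $\tau$, some prefix satisfies $\mathit{Win}(\tau)$.*
2. *Otherwise, for every $\mu$ there are a sequence in $\{\mathtt0,\mathtt1\}^\omega$ and a $P$-ruler $\tau$ of phase $p<P$ such that no prefix satisfies $\mathit{Win}(\tau)$.*

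*Proof.* Until a fault occurs, the earlier positions determine both the expected letter and the whole configuration being written.

For (1), let $\mu$ give the expected letter and follow a winning strategy of the existential player. There is no fault, and an accepting state appears. Apply Lemma 3.

For (2), the universal player has a strategy that avoids accepting states forever. Until a fault occurs, choose the direction by this strategy whenever the expected letter carries a universal state. Choose $\mathtt 0$ at all other positions. No accepting state appears before the first fault. If there is no fault, any phase will do. If the first fault is at $t$, take phase $p(t)$. By Lemma 3, every prefix containing position $t$ satisfies $\mathit{Fault}_R(\tau)$. ∎

By [5], 3EXPTIME and 4EXPTIME are alternating space $2^{2^n}$ and $2^{2^{2^n}}$ respectively, with $n$ polynomial in the input length. Both classes are closed under complement. It therefore suffices to construct $\theta$ in polynomial time so that $\pi_\theta$ has an unrealisable instance iff the machine accepts.

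**Proof of Theorem 4.** Take one simple or fixed trigger, $A=\{\triangleright,\mathtt0,\mathtt1\}$, $P=M$, and

$$\theta=\mathit{Cheat}\vee X\,\mathit{Win}(\tau_1).$$

If the machine accepts, take $\mu$ from Lemma 5(1). Use $D_\lambda$ with $\lambda(\triangleright v)=\mu(v)$ for non-empty $v$, and value $1$ elsewhere. All offsets are defined, so a safe transcript would carry these labels and never satisfy $\theta$. Lemma 4 excludes this for dishonest marks, and Lemma 5(1) excludes it for honest marks. By Lemma 2 the instance is unrealisable.

If the machine does not accept, take any monitor. By (L1), its canonical labels after step $0$ are given by a function $\mu$ of the directions. Take the directions and the phase $p$ from Lemma 5(2), and honest marks with $\mathit{on}$ starting at step $p+1$. No prefix satisfies $\theta$, so the instance is realisable. ∎

**Proof of Theorem 5.** Take a simple trigger $x$ whose labels are letters of $C$, and a fixed trigger $y$ whose labels describe the computation. Let $A=\{\triangleright,\mathtt0,\mathtt1,\mathtt a\}$ and $P=M2^M$. Let $\tau_2$ be the $\mathit{tick}$ bit of the label of $x$. With superscripts indicating whose labels are read, put

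$$\begin{aligned}
\mathit{Late}&=X\big(\neg\mathtt a\,U(\neg\mathtt a\wedge\tau_2)\big),\\
\mathit{Run}&=\neg\mathtt a\,U\big(\mathtt a\wedge\ell^y{=}0\wedge X\,\mathit{Win}^y(\tau_2)\big),\\
\theta&=\mathit{Cheat}\vee\big(\neg\mathit{Fault}^x_C(\tau_1)\wedge(\mathit{Late}\vee\mathit{Run})\big).
\end{aligned}$$

*Suppose the machine accepts.* By (L3), let $x$ produce the fault-free counter of period $M$, using non-zero codes. For $y$ use $D_\lambda$, defined as follows. On words beginning with $\triangleright$, the value is $0$ if the word ends in $\mathtt a$, and $1$ otherwise. On all other words, $\lambda$ is the function $\mu$ of Lemma 5(1).

All offsets are defined. A safe transcript would thus carry these labels and, by Lemma 4, have honest marks. Then $\mathit{Fault}^x_C(\tau_1)$ never holds, and $\tau_2$ holds exactly at the multiples of $P$.

If $\mathtt a$ never occurs, some prefix satisfies $\mathit{Late}$. Otherwise $y$ has label $0$ at the first $\mathtt a$ and follows $\mu$ afterwards. On that suffix $\tau_2$ is a $P$-ruler, so some prefix satisfies $\mathit{Run}$. Hence no transcript is safe.

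*Suppose the machine does not accept.* Take any two monitors, and let $\mu$ be the function given by (L2) for $y$. Lemma 5(2) gives a sequence $v$ and a phase $p<P$. Choose $t\in\{1,\dots,P\}$ with $t+1+p\equiv0\pmod P$. Use the directions $\triangleright\,\mathtt0^{t-1}\mathtt a\,v$ and canonical labels.

By (L1), these labels do not depend on the marks. If the labels of $x$ have a first fault for period $M$, choose honest marks whose phase exposes it as in Lemma 3. Otherwise choose any honest marks.

No prefix satisfies $\mathit{Cheat}$. A prefix containing the first fault of $x$ satisfies $\mathit{Fault}^x_C(\tau_1)$, and so falsifies $\theta$.

On every other prefix, $\tau_2$ holds exactly at the multiples of $P$. There $\mathit{Late}$ fails because $t\le P$. If the label of $y$ at step $t$ is not $0$, then $\mathit{Run}$ fails. If it is $0$, then the labels of $y$ along $v$ are given by $\mu$, and $\tau_2$ has phase $p$ when counted from step $t+1$. So $\mathit{Run}$ fails by the choice of $v$ and $p$. The transcript is safe, and the instance is realisable. ∎

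## C Full Proof for Section 5.3 (Undecidability)

**Proof of Theorem 6.** A tiling problem consists of a finite set $T$, relations $H,V\subseteq T^2$, and tiles $\mathsf{first},\mathsf{last}\in T$. A *solution* is a sequence of equally long rows $\rho_0,\dots,\rho_{q+1}\in T^+$, with $q\ge0$, such that:

- neighbouring tiles in a row are related by $H$;
- corresponding tiles of $\rho_i$ and $\rho_{i+1}$ are related by $V$; and
- $\rho_0$ begins with $\mathsf{first}$ and $\rho_{q+1}$ ends with $\mathsf{last}$.

Solvability is $\Sigma^0_1$-complete, by the standard encoding of halting computations [7].

We use triggers $x$ and $y$, directions $\{\triangleright,\mathtt a,\mathtt b,\mathtt c\}$, and labels that decode to $T\cup\{\dashv,\mathit{stop}\}$. Every value has a non-zero code. The two cases of the theorem differ only in the following data.

| | Fixed-length type $(0,2)$ | Type $(1,1)$ |
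|---|---|---|
| Triggers | $x$ and $y$ fixed | $x$ simple, $y$ elastic |
| Preamble $v_1$ | $\triangleright\mathtt a$ | $\triangleright\mathtt a$, with $\mathit{skip}\notin\beta_0$ |
| Preamble $v_2$ | $\triangleright\mathtt{ba}$ | $\triangleright\mathtt{aa}$, with $\mathit{skip}\in\beta_0$ |
| Stride $u$ | $\mathtt{ba}$ | $\mathtt a$ |
| Required labels $0$ | $x,y$ at $\triangleright$; $x$ at the $\mathtt a$ of $v_1$; $y$ at the $\mathtt b$ of $v_2$ | $y$ at $\triangleright$ |

For $f\in\{1,2\}$ and $i\ge0$, the *probe* $(f,i)$ is $v_fu^i\mathtt c^\omega$, with the stated value of $\mathit{skip}$. For $i'\le i$, its *checkpoint* $i'$ is the last position of $v_fu^{i'}$.

**Claim.** *If the canonical labels include the required zeros, there are label sequences $X_i,Y_i$ and labels $h_i$ with the following properties. Along $\mathtt c^\omega$, the labels of $(x,y)$ are $(X_i,Y_i)$ on probe $(1,i)$ and $(X_{i+1},Y_i)$ on probe $(2,i)$. On every probe, the label of $y$ at checkpoint $i$ is $h_i$.*

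To prove the claim, apply (L1) and (L2). On both probes, $y$ reads $\mathtt au^i\mathtt c^\omega$ after its last required restart. In type $(1,1)$ this is because $\mathit{skip}$ makes it miss one $\mathtt a$.

In type $(0,2)$, after its last required restart $x$ reads $u^i\mathtt c^\omega$ on probe $(1,i)$ and $u^{i+1}\mathtt c^\omega$ on probe $(2,i)$. In type $(1,1)$, probes $(2,i)$ and $(1,i+1)$ have the same directions, and hence the same labels of $x$. This proves the claim.

**The Goal** The goal $\theta$ holds on a finite prefix in two situations. The first is that its directions and initial $\mathit{skip}$ fit no probe. The second is that it fits a probe, contains the whole preamble with its required zeros, and satisfies (G1) or (G2).

- **(G1)** A checkpoint at which $y$ has label $\mathit{stop}$ is immediately followed by a direction other than $\mathtt c$.
- **(G2)** The directions are $v_fu^i\mathtt c^{n+1}$ with $n\ge1$. Along the letters $\mathtt c$, the labels of $x$ spell $\rho\dashv$ and those of $y$ spell $\rho'\dashv$, where $\rho,\rho'\in T^n$ and $\rho$ respects $H$. In addition:
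  - if $f=1$, then $\rho=\rho'$, and $\rho$ begins with $\mathsf{first}$ when $i=0$;
  - if $f=2$, then corresponding tiles of $\rho'$ and $\rho$ are related by $V$, and $\rho$ ends with $\mathsf{last}$ when $y$ has label $\mathit{stop}$ at checkpoint $i$.

These are Boolean combinations of conditions on the first four positions, on the last two positions, and on pairs of adjacent positions from a fixed position onwards. So $\theta$ can be written effectively in LTL.

*Suppose an instance is unrealisable.* By Lemma 2, every transcript with canonical labels has a prefix satisfying $\theta$. The probes $(1,0)$ and $(2,0)$ show that the required zeros are present, so the claim applies.

On $v_1u^\omega$ only (G1) can hold. Hence some $h_q$ is $\mathit{stop}$, and we take the least such $q$. On the probes $(f,i)$ with $i\le q$, (G1) never holds, so (G2) holds on some prefix.

For $i\le q+1$, let $\rho_i$ be the part of $X_i$ before its first $\dashv$. For $i\le q$, probe $(1,i)$ shows that $Y_i$ also begins with $\rho_i\dashv$. Probe $(2,i)$ then shows that $\rho_i$ and $\rho_{i+1}$ are equally long and related by $V$. The horizontal and corner conditions are part of (G2). So the rows form a solution.

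*Suppose $\rho_0,\dots,\rho_{q+1}$ is a solution.* We define monitors by (L3). In type $(0,2)$, put $\lambda_x(\triangleright)=\lambda_x(\mathtt a)=0$ and $\lambda_y(\triangleright)=\lambda_y(\mathtt b)=0$. In type $(1,1)$, put $\lambda_y(\triangleright)=0$.

Choose all other values non-zero, so that $X_i$ and $Y_i$ begin with $\rho_i\dashv$ for $i\le q+1$, and $h_i$ is $\mathit{stop}$ iff $i=q$. This is possible because, for each monitor, these requirements concern distinct words, none of which has a prefix of value $0$.

All offsets of $x$ are defined. So are those of $y$, except at a skipped step, whose label $\theta$ does not read. Consider a transcript that agrees with the defined offsets. It either leaves the probes, or continues past checkpoint $q$ and meets (G1), or follows a probe with $i\le q$ and meets (G2). So no transcript is safe, and the instance is unrealisable.

Thus $\pi_\theta$ is universally realisable iff the tiling problem has no solution. By Lemma 2 the same holds over finite-state monitors, which gives $\Pi^0_1$-hardness. For membership, finite-state instances can be enumerated, and by Lemma 1 each is a finite parity game. ∎

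## D Full Proof for Section 5.4 (Removing the Assumption)

**Proof of Theorem 7.** Take any of the templates $\pi_\theta$ used above, with assumption $\gamma$. Add outputs $\mathit{ok}_j$, and replace $X\neg\bot_j$ by $X\,\mathit{ok}_j$ in each obligation. Drop the assumption and add the simple trigger

$$z{:}\Big(\gamma\to G\bigwedge_j\neg(\bot_j\wedge\mathit{ok}_j)\Big).$$

The durations of the repeated obligations are unchanged.

Suppose $\pi_\theta$ has an unrealisable instance. Keep its monitors, and let $z$ flag on its first letter. Every trace satisfying the new instance satisfies the old one, so the new instance is unrealisable too.

Otherwise, the machine does not accept or the tiling problem has no solution. Take any monitors for the new template. The controller sets $\mathit{ok}_j$ exactly at the positions that follow a firing of trigger $j$. This satisfies all triggers other than $z$. It keeps $\mathit{skip}$ false until $z$ fires, and if $z$ never fires there is nothing more to do.

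When $z$ fires, regard the current position as position $0$, and compute offsets from the configurations that the other triggers had on reaching it. Uniqueness of offsets, (L1) and (L2) hold for any such configurations, since (L2) refers only to restarts caused by a label $0$. These are the only facts about the monitors used in Appendices B and C to show that some transcript with canonical labels never satisfies $\theta$. So such a transcript exists, and the controller plays it.

If the suffix satisfies $\gamma$, it begins with $\triangleright$. By the argument of Lemma 2, no $\bot_j$ in it directly follows a firing of trigger $j$. Hence $\bot_j$ and $\mathit{ok}_j$ never hold together on the suffix, and the obligation of $z$ is met.

The new template is therefore universally realisable iff $\pi_\theta$ is. The matching upper bounds are Theorems 2 and 3. ∎
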